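# A short proof and the exact parameter range for an inertial self-adaptive Tseng method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial self-adaptive Tseng method of Thong, Ngan and An, with inertia $\lambda\in[0,1)$ and step-size tolerance $\mu\in(0,1)$, for variational inequalities in a real Hilbert space. Their weak convergence theorem is false for part of its stated parameter range, as a rotation of the plane shows. We keep their assumptions on the problem: solvability, pseudomonotonicity, Lipschitz continuity and a weak closedness condition at zero. Under these assumptions we give a short proof of weak convergence for $\mu\le(1-3\lambda)/(1-\lambda+2\lambda^2)$, and we construct a divergent example for every other pair $(\lambda,\mu)$. The proof rests on one decreasing sum of two squares. When the inequality is strict and the operator is Lipschitz continuous and strongly pseudomonotone, the same quantity gives R-linear convergence.

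*Keywords.* Variational inequality, pseudomonotone operator, Tseng's method, inertia, weak convergence, linear convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. We consider the *variational inequality problem*

$$\text{find } p\in C \text{ such that } \langle Fp,x-p\rangle\ge0\quad\text{for all }x\in C, \tag{VI}$$

and write $\mathrm{Sol}(C,F)$ for its set of solutions.

Tseng's method [14] solves monotone Lipschitz problems of this kind with one projection per iteration. Thong, Ngan and An [13] combined it with a constant inertial parameter $\lambda$ and a step-size test with tolerance $\mu$. Their main result, [13, Theorem 3.6], asserts weak convergence under Conditions 3.1–3.4 below whenever

$$0\le\lambda<\frac{\sqrt5-1}{2},\qquad \mu<1-\lambda-\lambda^2. \tag{1}$$

**That statement is false, so it cannot be proved as printed.** Example 5.1 satisfies all its hypotheses and has unbounded iterates. The error occurs just after formula (18) of [13], where a quantity is concluded to be positive from a positive upper bound for it. We prove the theorem, with the same assumptions on $C$ and $F$, for exactly those parameters for which it is true. They are given by

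$$\mu\le\mu^*(\lambda):=\frac{1-3\lambda}{1-\lambda+2\lambda^2}. \tag{2}$$

The strict form of (2) is a known sufficient condition. The closest work is that of Boţ, Sedlmayer and Vuong [3], who obtain it for a different adaptive step size and, in the pseudomonotone case, for sequentially weakly continuous $F$ (take relaxation parameter $1$ in their formula (21)). Conditions of the same form appear in Attouch and Cabot [2] and in Maulén, Fierro and Peypouquet [9]. We have not found convergence in the equality case, or the necessity of (2), in the literature.

The proofs in [3, 9, 13] follow the scheme of Alvarez and Attouch [1], which has three stages:

1. Show that an energy containing the negative term $-\lambda\|z_{n-1}-p\|^2$ decreases.
2. Bound this energy from below by a separate argument, and deduce $\sum\|z_{n+1}-z_n\|^2<\infty$.
3. Apply a lemma on second-order recursive inequalities to show that $\|z_n-p\|$ converges.

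We use instead the energy

$$\|w_n-p\|^2+\|w_n-z_n\|^2,\qquad w_n=\frac{z_n-\lambda z_{n-1}}{1-\lambda}.$$

It is nonnegative, it bounds the iterates, and its dependence on $p$ shows at once that there is only one weak cluster point. The second and third stages are therefore not needed. The point $w_n$ is borrowed from the analysis of the heavy-ball method by Ghadimi, Feyzmahdavian and Johansson [6]. To identify cluster points we use the perturbation idea of Vuong [15], also used in [13], with an explicit perturbation in place of a selection of indices.

Section 2 fixes terminology. Section 3 proves weak convergence and Section 4 the linear rate. Section 5 contains the divergent examples, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence. The metric projection $P_C$ satisfies

$$\langle u-P_Cu,\;P_Cu-x\rangle\ge0\qquad\forall u\in H,\ x\in C. \tag{3}$$

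Apart from (3), Section 3 uses only two standard facts: bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed.

**Definition 2.1.** The operator $F$ is *pseudomonotone on $H$* if, for all $x,y\in H$,
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0.$$
It is *$\kappa$-strongly pseudomonotone on $C$*, where $\kappa>0$, if, for all $x,y\in C$,
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge\kappa\|y-x\|^2.$$

**Definition 2.2.** A sequence $\{z_n\}$ converges *R-linearly* to $p$ if $\|z_n-p\|\le c\rho^n$ for some $c>0$, some $\rho\in[0,1)$ and all $n$.

## 3. Weak convergence

The assumptions on the problem are those of [13].

**Condition 3.1.** $\mathrm{Sol}(C,F)\ne\emptyset$.

**Condition 3.2.** $F$ is pseudomonotone on $H$.

**Condition 3.3.** $F$ is $L$-Lipschitz continuous on $H$ for some $L>0$.

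**Condition 3.4.** If $\{x_n\}\subset C$, $x_n\rightharpoonup z$ and $\liminf_n\|Fx_n\|=0$, then $Fz=0$.

**Algorithm 3.5** ([13, Algorithm 3.4]). Choose $\mu,\delta\in(0,1)$, $\lambda\in[0,1)$, $\tau_1>0$ and $z_0,z_1\in H$. For $n\ge1$, set

$$
\begin{aligned}
u_n&=z_n+\lambda(z_n-z_{n-1}),\\
y_{n+1}&=P_C(u_n-\tau_nFu_n),\\
z_{n+1}&=y_{n+1}-\tau_n(Fy_{n+1}-Fu_n).
\end{aligned}
$$

Put $\tau_{n+1}=\tau_n$ if

$$\tau_n\|Fu_n-Fy_{n+1}\|\le\mu\|u_n-y_{n+1}\|, \tag{4}$$

and $\tau_{n+1}=\delta\tau_n$ otherwise.

The next lemma collects standard facts about one step (compare [7] and [3, Proposition 1]). We include the proof.

**Lemma 3.6.** *Assume Condition 3.3, and put $d_n=u_n-z_{n+1}$. There are $N$ and $\tau>0$ such that, for all $n\ge N$,*

$$\tau\langle Fy_{n+1},y_{n+1}-x\rangle\le\langle d_n,y_{n+1}-x\rangle\qquad\forall x\in C, \tag{5}$$

$$(1-\mu)\|u_n-y_{n+1}\|\le\|d_n\|,\qquad \|d_n\|^2\le(1+\mu)\langle d_n,u_n-y_{n+1}\rangle. \tag{6}$$

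*Proof.* The test (4) holds whenever $\tau_n\le\mu/L$, so it fails only finitely often. Hence, from some $N$ on, (4) holds and $\tau_n$ equals a constant $\tau$. Since $u_n-\tau Fu_n-y_{n+1}=d_n-\tau Fy_{n+1}$, inequality (5) is (3).

With $a=u_n-y_{n+1}$, the test reads $\|a-d_n\|\le\mu\|a\|$. It gives $(1-\mu)\|a\|\le\|d_n\|\le(1+\mu)\|a\|$ and, after squaring,

$$2\langle d_n,a\rangle\ge\|d_n\|^2+(1-\mu^2)\|a\|^2\ge\frac{2}{1+\mu}\|d_n\|^2.\qquad\square$$

**Theorem 3.7.** *Assume Conditions 3.1–3.4 and $\mu\le\mu^*(\lambda)$. Then the sequence $\{z_n\}$ of Algorithm 3.5 converges weakly to a point of $\mathrm{Sol}(C,F)$.*

*Proof.* Put

$$v_n=z_n-z_{n-1},\qquad w_n=z_n+\frac{\lambda}{1-\lambda}v_n,\qquad g_n=-\frac{d_n}{1-\lambda},\qquad \beta=\frac{\lambda^2}{1-\lambda}.$$

Since $d_n=\lambda v_n-v_{n+1}$, we have

$$w_{n+1}=w_n+g_n,\qquad w_n=u_n+\beta v_n,\qquad v_{n+1}=\lambda v_n+(1-\lambda)g_n. \tag{7}$$

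The hypothesis on the parameters says that

$$\varepsilon:=\frac{2(1-\lambda)}{1+\mu}-1-2\beta=\frac{1-3\lambda-\mu(1-\lambda+2\lambda^2)}{(1+\mu)(1-\lambda)}\ge0.$$

**Step 1.** *For $p\in\mathrm{Sol}(C,F)$, the energy $E_n(p)=\|w_n-p\|^2+\|w_n-z_n\|^2$ satisfies*

$$E_{n+1}(p)\le E_n(p)-\varepsilon\|g_n\|^2-\beta\|g_n-v_n\|^2\qquad\forall n\ge N. \tag{8}$$

Pseudomonotonicity gives $\langle Fy_{n+1},y_{n+1}-p\rangle\ge0$, so $\langle d_n,y_{n+1}-p\rangle\ge0$ by (5). With (6), this yields $\langle d_n,u_n-p\rangle\ge\|d_n\|^2/(1+\mu)$, that is,
$$\langle g_n,u_n-p\rangle\le-\frac{1-\lambda}{1+\mu}\|g_n\|^2.$$
The first two identities in (7) now give

$$\|w_{n+1}-p\|^2-\|w_n-p\|^2\le\Big(1-\frac{2(1-\lambda)}{1+\mu}\Big)\|g_n\|^2+2\beta\langle g_n,v_n\rangle.$$

The third identity and the convexity of $\|\cdot\|^2$ give

$$\|w_{n+1}-z_{n+1}\|^2-\|w_n-z_n\|^2=\frac{\beta}{1-\lambda}\big(\|v_{n+1}\|^2-\|v_n\|^2\big)\le\beta\big(\|g_n\|^2-\|v_n\|^2\big).$$

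Adding these and using $2\langle g_n,v_n\rangle-\|v_n\|^2=\|g_n\|^2-\|g_n-v_n\|^2$, we obtain (8).

**Step 2.** *The sequence $\{z_n\}$ is bounded, $d_n\to0$, $w_n-z_n\to0$ and $y_{n+1}-z_n\to0$.*

By (8), the nonnegative sequence $E_n(p)$ converges, and the two subtracted terms tend to zero. Boundedness follows from $\|z_n-p\|^2\le2E_n(p)$. By (6) and the definitions, it remains to show that $g_n\to0$ and $\lambda v_n\to0$. This is immediate if $\varepsilon>0$.

If $\varepsilon=0$, then $\lambda>0$, because $\mu<1$. Hence $v_{n+1}-v_n=(1-\lambda)(g_n-v_n)\to0$. For each fixed $m\ge1$ it follows that $z_{n+m}-z_n-mv_n\to0$, so
$$\limsup_n\|v_n\|\le\frac2m\sup_n\|z_n\|.$$
Thus $v_n\to0$, and then $g_n\to0$.

**Step 3.** *Every weak cluster point $z$ of $\{z_n\}$ solves* (VI).

We work along a subsequence on which $z_n\rightharpoonup z$. Then $y_{n+1}\rightharpoonup z$, so $z\in C$. If $Fz=0$, we are done. Otherwise, Condition 3.4 shows that $\|Fy_{n+1}\|$ is eventually bounded away from zero. Given $x\in C$, put

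$$x_n=x+\frac{\langle d_n,y_{n+1}-x\rangle}{\tau\|Fy_{n+1}\|^2}\,Fy_{n+1}.$$

Then $x_n\to x$ by Step 2, and (5) says that $\langle Fy_{n+1},x_n-y_{n+1}\rangle\ge0$. Pseudomonotonicity gives $\langle Fx_n,x_n-y_{n+1}\rangle\ge0$, and in the limit $\langle Fx,x-z\rangle\ge0$. Following Minty (see [5]), replace $x$ by $z+t(x-z)$ with $t\in(0,1)$, divide by $t$ and let $t\downarrow0$. This gives $\langle Fz,x-z\rangle\ge0$.

**Step 4.** *There is only one weak cluster point.*

We argue as in Opial [10]. Let $p$ and $q$ be weak cluster points of $\{z_n\}$, hence of $\{w_n\}$. By Steps 1 and 3, the sequence

$$E_n(p)-E_n(q)=2\langle w_n,q-p\rangle+\|p\|^2-\|q\|^2$$

converges. Therefore $\langle p,q-p\rangle=\langle q,q-p\rangle$, and $p=q$. A bounded sequence with a single weak cluster point converges weakly to it. $\square$

**Remark 3.8.** The proof in [13] needs the quantity in its formula (18) to be positive, that is,

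$$\lambda(1+\lambda)<\frac{1-\mu}{1+\mu}(1-\lambda)^2. \tag{9}$$

This is equivalent to $\mu<\mu^*(\lambda)$. For that range, the second paragraph of Step 2 can be omitted. That paragraph handles equality by means of the second difference $v_{n+1}-v_n$, a term which is also retained in [9, Lemma 2].

## 4. Convergence rate of Algorithm 3.5

The same energy gives a linear rate. We use one published existence result [8]: if $F$ is continuous and strongly pseudomonotone on a nonempty closed convex subset $C$ of a real Hilbert space, then (VI) has exactly one solution.

**Theorem 4.1.** *Let $F$ be Lipschitz continuous on $H$ and $\kappa$-strongly pseudomonotone on $C$, and let $\mu<\mu^*(\lambda)$. Then the sequence $\{z_n\}$ of Algorithm 3.5 converges R-linearly to the unique solution $p$ of* (VI).

*Proof.* We keep the notation of Section 3; now $\varepsilon>0$. Step 1 used pseudomonotonicity only to get $\langle Fy_{n+1},y_{n+1}-p\rangle\ge0$, which still holds. So, for $n\ge N$,

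$$E_{n+1}(p)\le E_n(p)-D_n,\qquad D_n:=\varepsilon\|g_n\|^2+\beta\|g_n-v_n\|^2.$$

By strong pseudomonotonicity and (5), $\tau\kappa\|y_{n+1}-p\|^2\le\langle d_n,y_{n+1}-p\rangle$. Together with (6) and $\|d_n\|\le\|g_n\|$, this gives

$$\|u_n-p\|^2\le\Big(\frac1{1-\mu}+\frac1{\tau\kappa}\Big)^2\frac{D_n}{\varepsilon}.$$

Also $\beta\|v_n\|^2\le2(1+\beta/\varepsilon)D_n$. Hence there is a constant $K>1$ such that

$$E_n(p)=\|u_n-p+\beta v_n\|^2+\frac{\beta}{1-\lambda}\|v_n\|^2\le KD_n\qquad\forall n\ge N.$$

Thus $E_{n+1}(p)\le(1-1/K)E_n(p)$, and $\|z_n-p\|^2\le2E_n(p)$ completes the proof. $\square$

**Remark 4.2.** This contains [13, Theorem 4.1] in full. The hypotheses there provide $\gamma\in(0,1)$ and $0<\xi<\frac{1-\mu}{1+\mu}$ with $\gamma<1-\lambda$ and $\lambda(1+\lambda)\le\gamma\xi(1-\lambda)$. These inequalities imply (9).

## 5. Illustrations of divergence

In this section $H=C=\mathbb C$, viewed as the real plane with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Every continuous $F$ then satisfies Condition 3.4, and the algorithm reduces to $z_{n+1}=u_n-\tau_nFy_{n+1}$. Rotations are a standard source of such examples. They are used for other splitting methods in [11, 12], and a radially rescaled rotation appears in [4].

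**Example 5.1** (a counterexample to [13, Theorem 3.6]). Let $Fx=ix$, $\lambda=1/2$ and $\mu=\tau_1=1/5$. The operator is monotone and $1$-Lipschitz, $\mathrm{Sol}(C,F)=\{0\}$, and (1) holds. The test (4) always holds, so

$$z_{n+1}=\frac T2(3z_n-z_{n-1}),\qquad T=\frac{24-5i}{25}.$$

Let $r_1,r_2$ be the roots of $r^2-\frac32Tr+\frac12T$. Then $r_1+r_2=3T/2$, $r_1r_2=T/2$ and $(r_1-r_2)^2=T(9T-8)/4$. By the parallelogram law,

$$(1-|r_1|^2)(1-|r_2|^2)=\frac{8-7|T|^2-|T|\,|9T-8|}{8}=\frac{793-\sqrt{601\cdot2281}}{5000}<0.$$

So one root $r$ has $|r|>1$. Starting from $z_0=1$ and $z_1=r$, the algorithm produces the unbounded sequence $z_n=r^n$.

We now show that no pair of parameters can be added to Theorem 3.7.

**Theorem 5.2.** *Let $\lambda\in[0,1)$ and $\mu\in(0,1)$ satisfy $\mu>\mu^*(\lambda)$, and let $\tau_1>0$ and $\delta\in(0,1)$. There are an operator $F$ on $H=C=\mathbb C$ satisfying Conditions 3.1–3.4, and starting points $z_0,z_1$, for which Algorithm 3.5 does not converge. If $\lambda>1/3$, then $F$ can be taken linear and monotone.*

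*Proof.* By rescaling $F$, we may assume $\tau_1=1$. We take

$$Fx=-i\varphi(|x|)x,$$

where $\varphi:[0,\infty)\to(0,\infty)$ is Lipschitz continuous and constant for large arguments. Then $F$ is Lipschitz continuous and $\mathrm{Sol}(C,F)=\{0\}$. Since $\langle ix,y-x\rangle=\langle iy,y-x\rangle$ and $\varphi>0$, the operator is pseudomonotone.

Suppose that $\tau_n=1$ and $u_n\ne0$, and put $a=\varphi(|u_n|)$ and $b=\varphi(|y_{n+1}|)$. Then

$$y_{n+1}=(1+ia)u_n,\qquad z_{n+1}=(1-ab+ib)u_n,$$

and the test (4) reads

$$|1-b/a-ib|\le\mu. \tag{10}$$

We look for an orbit $z_n=r^n$ along which $a$ and $b$ are constant, with $r=e^{s/(1-\lambda)}$ and $s\in\mathbb C$ small. For such a sequence, $u_n=(1+\lambda-\lambda/r)r^n$. It is therefore generated by the algorithm, with $\tau_n\equiv1$, provided that (10) holds and

$$1-ab+ib=G(s):=\frac{r}{1+\lambda-\lambda/r}. \tag{11}$$

The function $G$ is holomorphic near $0$, and Taylor expansion gives

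$$G(s)=1+s+\frac{s^2}{R}+O(|s|^3),\qquad R=\frac{2(1-\lambda)^2}{1-\lambda+2\lambda^2}=1+\mu^*(\lambda)>0.$$

**Case I: $\lambda>1/3$.** Here $R<1$. Take $\varphi\equiv a$ with $0<a\le\mu$, so that $F$ is linear and monotone, $b=a$, and (10) holds. For small $a$, the inverse function theorem gives a solution

$$s=ia+\Big(\frac1R-1\Big)a^2+O(a^3)$$

of (11). Its real part is positive for small $a$. Hence $|r|>1$ and $\{z_n\}$ is unbounded.

**Case II: $\lambda\le1/3$.** Here $0\le R-1<\mu$. Take $s=it$ with $t>0$ small, so that $|r|=1$ and $r\ne1$. Equation (11) holds with

$$b=\operatorname{Im}G(it)=t+O(t^3),\qquad a=\frac{1-\operatorname{Re}G(it)}{b}=\frac tR+O(t^2).$$

As $t\downarrow0$, the left side of (10) tends to $R-1<\mu$. Fix $t$ so small that $a,b>0$ and (10) holds, and put $\rho=|1+\lambda-\lambda/r|>0$. Let $\varphi=a$ on $[0,\rho]$, let $\varphi=b$ on $[\rho\sqrt{1+a^2},\infty)$, and let $\varphi$ be affine in between.

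Along the proposed orbit, $|u_n|=\rho$ and $|y_{n+1}|=\rho\sqrt{1+a^2}$, so $\varphi$ takes the required values. The algorithm thus generates $z_n=r^n$. This sequence does not converge, since $|z_{n+1}-z_n|=|r-1|>0$ for all $n$. $\square$

## 6. Conclusions

For $\lambda\in[0,1)$ and $\mu\in(0,1)$, Algorithm 3.5 converges weakly for all starting points and all problems satisfying Conditions 3.1–3.4 if and only if $\mu\le(1-3\lambda)/(1-\lambda+2\lambda^2)$. This range must replace (1) in [13, Theorem 3.6]. Sufficiency follows from the single energy inequality (8). For Lipschitz continuous, strongly pseudomonotone operators and $\mu<\mu^*(\lambda)$, the same inequality gives R-linear convergence.
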